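\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{thmone}{Theorem 1}
\newtheorem*{thmtwo}{Theorem 2}
\newtheorem*{propone}{Proposition 1}
\newcommand{\com}{\mathsf{COM}}
\newcommand{\agg}{\mathsf{AGG}}
\newcommand{\readout}{\mathsf{READ}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ms}[1]{\{\!\!\{#1\}\!\!\}}

\title{Polynomial Roots for the Expressive Power of\\ Shortest Path Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lower bounds on the expressive power of graph neural networks usually rest on \emph{injective encodings} of multisets, which must be constructed and then maintained from layer to layer. Abboud, Dimitrov and Ceylan rely on such encodings to show that shortest path message passing neural networks separate all graphs separated by the Weisfeiler--Leman test or by the shortest path kernel. We give a simpler, self-contained proof of this theorem. Our network updates a scalar state by a single product, and we read that state as a \emph{polynomial in the parameters}. Its roots give the Weisfeiler--Leman color of the node, and its degrees give the shortest path counts. The proof covers arbitrary real features and disconnected graphs with no extra construction. We also give a direct proof of their second theorem, on logical classifiers.
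\end{abstract}

\section{Introduction}

Message passing neural networks (MPNNs) \cite{gilmer} compute node representations by exchanging information along edges, and their ability to separate graphs is that of the 1-dimensional Weisfeiler--Leman test (1-WL) \cite{xu,morris}. Abboud, Dimitrov and Ceylan \cite{adc} introduced \emph{shortest path} MPNNs (SP-MPNNs), in which a node receives one aggregate for each distance up to some $k$. Their main theorem says that these models have the combined separating power of 1-WL and the shortest path (SP) kernel \cite{bk}.

The proof in \cite{adc} stacks three components: a layer that injectively stores distance counts, a sequence of injective MPNN layers, and an injective pooling function. Most of the work lies in the existence of these injective maps, for which it appeals to Xu et al.\ \cite{xu}. A continuous map from a higher to a lower dimension is never injective, so one must keep track of which states can occur, and design each layer around them.

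In this paper, we avoid this task by choosing the parameters \emph{last}. While $\theta$ is an indeterminate, the product $\prod_v(\theta+h_v)$ loses nothing about the states $h_v$: they are the negatives of its roots. With one indeterminate per layer and distance, the output of the network is a polynomial that retains everything either test can see. Numbers are substituted only once, to tell two different polynomials apart. The product is the one used by Miller and Reif \cite{mr} for tree isomorphism. Our observation is that, indexed by distance, it is already an SP-MPNN layer. We obtain the following:

\begin{itemize}
\item[$-$] A short proof of the main theorem of \cite{adc} (Theorem~\ref{thm:main}), from two elementary facts on polynomials. No earlier result on neural networks is used.
\item[$-$] As a by-product, the same network with almost any parameters is as discriminative as every SP-MPNN of its depth and range, on graphs of all sizes (Proposition~\ref{prop:generic}).
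\item[$-$] A direct proof of the logical theorem of \cite{adc} (Theorem~\ref{thm:logic}), in which one counting identity replaces the passage through modal logic.
\end{itemize}

Complete proofs are in the appendix. The main one is Appendix~\ref{app:main}.

\section{Shortest Path Message Passing Neural Networks}
\label{sec:model}

Graphs $G=(V,E)$ are finite, simple and undirected, and need not be connected. Each node $u$ has a feature vector $\mathbf{f}_u\in\mathbb{R}^d$, which is constant for unlabeled graphs. Let $\rho(u,v)\in\{0,1,\ldots,\infty\}$ be the distance from $u$ to $v$, and let $\N_i(u)=\{v\mid\rho(u,v)=i\}$. In particular, $\N_0(u)=\{u\}$. Multisets are written $\ms{\cdot}$.

An SP-MPNN \cite{adc} of \emph{range} $k\geq1$ starts from $\mathbf{h}^{(0)}_u=\mathbf{f}_u$ and applies $L$ layers of the form
\[
\mathbf{h}^{(t+1)}_u=\com\big(\mathbf{h}^{(t)}_u,\agg_{u,1},\ldots,\agg_{u,k}\big),
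\qquad
\agg_{u,i}=\agg_i\big(\mathbf{h}^{(t)}_u,\ms{\mathbf{h}^{(t)}_v\mid v\in\N_i(u)}\big).
\]
The functions $\com$ and $\agg_i$ are differentiable and may vary with the layer. The output is obtained by \emph{pooling} the multiset of final states. In a model \emph{with global readout}, $\com$ has the further argument $\readout(\mathbf{h}^{(t)}_u,\ms{\mathbf{h}^{(t)}_v\mid v\in V})$.

We work with the following instance, which we call the \emph{product network}. It has scalar states, and parameters $\mathbf{w}\in\mathbb{R}^d$, $z\in\mathbb{R}$, and $\theta_{t,i}\in\mathbb{R}$ for $0\leq t<L$ and $0\leq i\leq k$:
\begin{equation}
\label{eq:net}
h^{(0)}_u=\mathbf{w}\cdot\mathbf{f}_u,
\qquad
h^{(t+1)}_u=\prod_{i=0}^{k}\ \prod_{v\in\N_i(u)}\big(\theta_{t,i}+h^{(t)}_v\big),
\qquad
\M(G)=\prod_{u\in V}\big(z+h^{(L)}_u\big).
\end{equation}
Empty products equal $1$. For $i\geq1$, the product over $\N_i(u)$ is $\agg_{u,i}$, and $\com$ multiplies these aggregates together with $\theta_{t,0}+h^{(t)}_u$. The projection by $\mathbf{w}$ is absorbed into the first layer. All these maps are polynomial, hence differentiable, so every choice of parameters gives an SP-MPNN.

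\section{Properties of Shortest Path Message Passing Neural Networks}

We first consider the separation of graphs, and then the classification of nodes.

\subsection{Expressive Power}

The \emph{1-WL colors} of a node are
\[
c^{(0)}_u=\mathbf{f}_u,\qquad c^{(t+1)}_u=\big(c^{(t)}_u,\ms{c^{(t)}_v\mid v\in\N_1(u)}\big).
\]
We say that \emph{1-WL distinguishes} two graphs if their multisets of colors differ in some round. They then differ in all later rounds, since a color contains its predecessor. We say that \emph{SP distinguishes} two graphs if, for some $i\in\{0,1,\ldots,\infty\}$, they have different numbers $s_i=\sum_u|\N_i(u)|$ of ordered pairs at distance $i$. Let $\mathcal{G}$ be the class of graphs.

\begin{theorem}[{\cite[Theorem 1]{adc}}]
\label{thm:main}
If 1-WL or SP distinguishes the graphs $G_1$ and $G_2$, then some SP-MPNN $\M:\mathcal{G}\to\mathbb{R}$ satisfies $\M(G_1)\neq\M(G_2)$.
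\end{theorem}

We show that a product network does this. To see how it stores distances, take zero features and $k=2$. After one layer, each node of two disjoint 4-cycles has state $\theta_{0,0}\,\theta_{0,1}^2\,\theta_{0,2}$, and each node of an 8-cycle has state $\theta_{0,0}\,\theta_{0,1}^2\,\theta_{0,2}^2$. The exponents count the nodes at each distance, and separate two graphs on which 1-WL fails.

The parameters only have to avoid the zeros of a polynomial, so they need not be tailored to the pair of graphs:

\begin{proposition}
\label{prop:generic}
Fix $k,L\geq1$ and a countable set $F\subseteq\mathbb{R}^d$. For almost every choice of parameters, the product network separates all pairs of graphs with features in $F$ that are separated by some $L$-layer SP-MPNN of range $k$ without global readout.
\end{proposition}

\subsection{Logical Characterization}

Suppose now that $\mathbf{f}_u\in\{0,1\}^d$ lists the truth values of $d$ color predicates at $u$. Formulas of $\mathsf{C}^2_k$ use two variables $x,y$. They are built from the color predicates, equality, and predicates $E_1,\ldots,E_k$ by Boolean connectives and counting quantifiers $\exists^{\geq m}$, where $E_i(u,v)$ means $\rho(u,v)=i$. A \emph{classifier} is a formula $\phi(x)$ with one free variable. Following \cite{barcelo}, a network \emph{captures} $\phi$ if it outputs the truth value of $\phi(u)$ at every node $u$ of every graph.

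\begin{theorem}[{\cite[Theorem 2]{adc}}]
\label{thm:logic}
For every $k\geq1$ and every $\mathsf{C}^2_k$ classifier $\phi$, some SP-MPNN of range $k$ with global readout captures $\phi$.
\end{theorem}

Our proof spends one layer on each quantifier. The readout counts witnesses as though all nodes were farther than $k$ away, and the local aggregates correct the count. This uses the dependence of $\agg_i$ and $\readout$ on the receiving node, as the model allows. The construction in \cite{adc} works with a more restricted type of layer, which the theorem does not require.

\section{Related Work}

The known simulations of 1-WL arrange for numerical states to encode multisets. Xu et al.\ \cite{xu} enumerate a countable set of states, bound the size of the multisets, and store multiplicities as digits. They then separate a node from its neighbors by an irrational weight, check that countability passes to the next layer, and invoke universal approximation to realize the maps. Morris et al.\ \cite{morris} keep distinct states linearly independent, in a dimension that grows with the graph. Amir et al.\ \cite{amir} reach scalar states with generic parameters.

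The simplest complete argument of this kind that we know is due to Bravo, Kozachinskiy and Rojas \cite{bravo}. It keeps scalar states linearly independent over $\mathbb{Q}$, starting from square roots of primes and restoring independence after each layer by a lemma on analytic functions. Kojelis and Lutz \cite{kl} obtain integer weights for all graph sizes, assuming Schanuel's conjecture. In our proof, there is no encoding of the input features and no independence to restore, and a single fact about roots handles the node itself, its neighbors, the higher hops and the pooling. The works above also give information on specific architectures and activations, which Theorem~\ref{thm:main} does not ask for and which we do not reprove. The null set argument of Proposition~\ref{prop:generic} follows the use of generic parameters in \cite{amir,bravo}.

For distance-based models, Feng et al.\ \cite{feng} analyze $K$-hop message passing, and observe that its first layer records the number of nodes at each distance. Zhang et al.\ \cite{zhang} study the corresponding color refinement, SPD-WL. These analyses are also phrased through injective functions or perfect hashing.

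Our main tool comes from randomized algorithms. Miller and Reif \cite{mr} label a node of a rooted tree by a product of linear factors, one per child, with a new variable for each height; see also \cite[Problem 7.2]{motwani} and \cite{arvind}. Equation~\eqref{eq:net} applies this labeling to the computation tree of an SP-MPNN, with a separate variable for each distance. Polynomials have met Weisfeiler--Leman refinement before: Skresanov \cite{skresanov} substitutes random numbers for variables that stand for colors, and Maron et al.\ \cite{maron} represent multisets by power sums. Product aggregation is studied in \cite{hua,razin}. We are not aware of an earlier proof of Theorem~\ref{thm:main} along the present lines.

Finally, the proof of Theorem~\ref{thm:logic} in \cite{adc} adapts that of Barcel\'o et al.\ \cite{barcelo}, which translates formulas into a modal logic in the manner of Lutz, Sattler and Wolter \cite{lsw} and treats eight kinds of modality. We keep two ideas from these works: storing subformulas as bits, and splitting on the relation between the two variables. Correcting a global sum by local terms is also how \cite{adc} simulates Graphormer.

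\section{Summary and Outlook}

Viewing node states as polynomials reduces the main theorem of \cite{adc} to reading off roots and degrees. Like the theorem itself, the argument concerns exact arithmetic. The output on an $n$-node graph can have degree $n^{L+1}$, and we make no claim about numerical stability or training. It would be interesting to know how the additive form of the network, given in Appendix~\ref{app:main}, behaves at finite precision.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

The statement to be proved is:

\begin{thmone}
If 1-WL or SP distinguishes the graphs $G_1$ and $G_2$, then some SP-MPNN $\M:\mathcal{G}\to\mathbb{R}$ satisfies $\M(G_1)\neq\M(G_2)$.
\end{thmone}

We use two facts about real polynomials in several variables.
\begin{enumerate}
\item[(a)] If the variable $X$ occurs in none of $a,r_1,\ldots,r_m$, and $a\neq0$, then $a\prod_j(X+r_j)$ determines $\ms{r_1,\ldots,r_m}$. Indeed, the $-r_j$ are its roots in $X$, with multiplicity, over the field of rational functions in the other variables.
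\item[(b)] A nonzero polynomial is nonzero at some point with positive integer coordinates. Indeed, one can substitute for one variable at a time, each time avoiding finitely many roots.
\end{enumerate}

\begin{proof}
Let $k\geq1$ bound the finite distances in both graphs. Let $L\geq1$ be a round in which 1-WL distinguishes them, or $L=1$ if there is none. Run the network \eqref{eq:net} with its parameters as indeterminates, so that states and outputs are polynomials. Below, ``determines'' refers to a rule that is the same for both graphs.

None of $\theta_{t,0},\ldots,\theta_{t,k}$ occurs in a state $h^{(t)}_v$. Thus every factor of $h^{(t+1)}_u$ is nonzero, and only the factors from $\N_i(u)$ involve $\theta_{t,i}$. By (a) with $X=\theta_{t,i}$,
\begin{equation}
\label{eq:key}
h^{(t+1)}_u\quad\text{determines}\quad\ms{h^{(t)}_v\mid v\in\N_i(u)}\quad\text{for each }0\leq i\leq k.
\end{equation}
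The coefficients of $h^{(0)}_u=\mathbf{w}\cdot\mathbf{f}_u$ give $c^{(0)}_u$. The cases $i=0,1$ of \eqref{eq:key} then show, by induction on $t$, that $h^{(t)}_u$ determines $c^{(t)}_u$. Taking the sizes of the multisets in \eqref{eq:key} shows that $h^{(L)}_u$ also determines $|\N_0(u)|,\ldots,|\N_k(u)|$.

By (a) with $X=z$, the output $\M(G)$ determines $\ms{h^{(L)}_u\mid u\in V}$, for $G\in\{G_1,G_2\}$. It therefore determines the multiset of colors in round $L$, the counts $s_0,\ldots,s_k$, and $s_\infty=s_0^2-\sum_{i=0}^k s_i$. By hypothesis, these data differ between $G_1$ and $G_2$. So $\M(G_1)-\M(G_2)$ is a nonzero polynomial, and (b) provides parameters at which it does not vanish.
\end{proof}

\noindent\textbf{Remark (finer versions of SP).} The proof recovers the distance counts of each node, and not only their sums. Moreover, by \eqref{eq:key}, $h^{(L)}_u$ determines $h^{(1)}_u$, and hence the multiset of features at each distance $i\leq k$ from $u$. The theorem thus also holds if SP compares per-node histograms, or records the features at both ends of each shortest path.

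\medskip
\noindent\textbf{Remark (sum aggregation).} The products can be traded for sums. Choose a linear functional $\lambda$ that is injective on the finitely many features of $G_1$ and $G_2$, and replace $\mathbf{f}_u$ by the scalar $e^{\lambda(\mathbf{f}_u)}$. This affects neither test. The parameters given by (b) are positive, so all states are now positive, and $g^{(t)}_u=\log h^{(t)}_u$ satisfies $g^{(0)}_u=\lambda(\mathbf{f}_u)+\log w$ and
\[
g^{(t+1)}_u=\sum_{i=0}^k\ \sum_{v\in\N_i(u)}\log\big(\theta_{t,i}+e^{g^{(t)}_v}\big),
\qquad
\log\M(G)=\sum_{u\in V}\log\big(z+e^{g^{(L)}_u}\big).
\]
Hence a network with shifted softplus messages, sum aggregation and sum pooling also separates the two graphs.

\section{Proof of Proposition~\ref{prop:generic}}

The statement to be proved is:

\begin{propone}
Fix $k,L\geq1$ and a countable set $F\subseteq\mathbb{R}^d$. For almost every choice of parameters, the product network separates all pairs of graphs with features in $F$ that are separated by some $L$-layer SP-MPNN of range $k$ without global readout.
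\end{propone}

\begin{proof}
The derivation of \eqref{eq:key} holds for every $k$ and every graph. Let $\M'$ be any SP-MPNN as in the statement. By \eqref{eq:key} and induction, the polynomial $h^{(t)}_u$ determines the state of $u$ after $t$ layers of $\M'$. By (a), the polynomial $\M(G)$ then determines $\M'(G)$. So if $\M'$ separates $G_1$ and $G_2$, the polynomial $\M(G_1)-\M(G_2)$ is nonzero, and its zero set has Lebesgue measure zero. This set depends only on the pair of graphs. Up to isomorphism there are countably many pairs with features in $F$, so the union of these sets also has measure zero.
\end{proof}

\section{Proof of Theorem~\ref{thm:logic}}

The statement to be proved is:

\begin{thmtwo}
For every $k\geq1$ and every $\mathsf{C}^2_k$ classifier $\phi$, some SP-MPNN of range $k$ with global readout captures $\phi$.
\end{thmtwo}

\begin{proof}
Replacing $\phi(x)$ by $\exists^{\geq1}y\,(x=y\wedge\phi(x))$, we may assume that $\phi$ begins with a quantifier. List the subformulas that begin with a quantifier as $\phi_1,\ldots,\phi_L=\phi$, inner ones first. Each has at most one free variable, and so has a truth value in $\{0,1\}$ at each node. We build layers such that $\mathbf{h}^{(t)}_u$ consists of $\mathbf{f}_u$ followed by the truth values of $\phi_1,\ldots,\phi_t$ at $u$. This holds for $t=0$, and for $t=L$ the last coordinate is the required output.

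Let $\phi_{t+1}=\exists^{\geq m}y\,\psi(x,y)$; the case where $x$ is bound is symmetric. The formula $\psi$ is a Boolean combination of atoms and of formulas among $\phi_1,\ldots,\phi_t$. At $(x,y)=(u,v)$, the values of these formulas and of the color atoms are coordinates of $\mathbf{h}^{(t)}_u$ or $\mathbf{h}^{(t)}_v$. The values of the other atoms depend only on $i=\min(\rho(u,v),k+1)$. Thus the truth value of $\psi(u,v)$ is $p_i(\mathbf{h}^{(t)}_u,\mathbf{h}^{(t)}_v)$, for Boolean functions $p_0,\ldots,p_{k+1}$ that do not depend on the graph. Write these as polynomials, using $1-a$ for negation and $ab$ for conjunction. The number of nodes $v$ satisfying $\psi(u,v)$ is then
\[
W_u=\sum_{v\in V}p_{k+1}\big(\mathbf{h}^{(t)}_u,\mathbf{h}^{(t)}_v\big)
+\sum_{i=0}^{k}\ \sum_{v\in\N_i(u)}(p_i-p_{k+1})\big(\mathbf{h}^{(t)}_u,\mathbf{h}^{(t)}_v\big).
\]
Take the first sum as $\readout$, and the sum over $\N_i(u)$ as $\agg_{u,i}$ for $i\geq1$. The term $i=0$ depends only on $\mathbf{h}^{(t)}_u$, so $\com$ can compute $W_u$. Fix a differentiable function $\sigma$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and let $\com$ append $\sigma(W_u-m+1)$ to the state. Since $W_u$ is an integer, this is the truth value of $\phi_{t+1}$ at $u$.
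\end{proof}

\end{document}
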